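# Greedy Load Balancing Is Fair: A Proof by Averaging Twice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goel, Meyerson, and Plotkin showed that the greedy online algorithm for $n$ unit jobs on $m$ machines in the 1-∞ model is globally $O(\log n)$-fair and globally $O(\log m)$-balanced. Buchbinder and Naor improved the first bound to $O(\log m)$. We give a short, self-contained proof that both properties hold with the factor $1+\log_2\min(m,n)$.

The proof draws the greedy schedule with one column of jobs per machine. It then averages the bandwidths of a competing allocation, first along the rows and then along the columns. When $m$ is a power of two, no deterministic online algorithm has a worst-case factor below $1+\log_2 m$.

## 1 Introduction

**Fairness of Greedy Assignment** In the 1-∞ model, unit jobs arrive online, each with a set of machines that can serve it. The greedy algorithm sends each job to a least loaded machine in its set. The jobs on a machine share one unit of bandwidth equally. The outcome is *globally $\alpha$-fair* if, for every $k$, its $k$ poorest jobs together receive at least a $1/\alpha$ fraction of what the $k$ poorest jobs receive in any other allocation.

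The main theorem of Goel, Meyerson, and Plotkin [6, Theorem 3.8] gives this guarantee with $\alpha=1+\log m+\ln t$, where $t$ is the maximum load of the competing allocation. (Throughout, $\log$ is to base 2.) We prove it with

$$\alpha=1+\log\min(m,n).$$

As in [6], ties may be broken arbitrarily, and the competitor may divide a machine unequally among its jobs.

The idea is that averaging can only help the poorest jobs. Stack the jobs of each greedy machine in a column, in order of arrival, and label every job with the bandwidth that the *competitor* gives it. Average the labels along each row, and then along each column. A telescoping sum shows that the row averages add up to at most $\alpha$. A job in a column of height $L$ therefore ends with a label of at most $\alpha/L$, which is $\alpha$ times its greedy bandwidth.

The complete proof consists of Lemma 2.1, Lemma 3.1, and Theorem 3.2. The balance theorem [6, Theorem 3.2] then follows with the same factor.

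**Related work:** Prefix comparisons of bandwidth vectors come from Kleinberg, Rabani, and Tardos [8], who treated the offline problem. Azar, Naor, and Rom [1] proved logarithmic upper and lower bounds for the maximum load. We take from their analysis the slicing of the greedy schedule into layers, and the observation that a job placed high up has only heavily loaded machines available.

From [6] we take the idea of an auxiliary allocation in which a job's bandwidth depends only on its height, and which is afterwards equalized on each machine. There, the auxiliary allocation is defined by a formula involving dyadic classes of machines. Comparing it with the competitor takes a halving theorem, an induction on a two-parameter family of counts, and a coordinate-wise estimate [6, Theorem 3.3 and Lemmas 3.5 and 3.6]. Our contribution is to obtain the auxiliary allocation by averaging the competitor itself. The comparison is then automatic, and all of these steps disappear. Only the total in one column remains to be bounded.

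Global $O(\log m)$-fairness is due to Buchbinder and Naor [4]. Their route, as summarized in their abstract, passes through a refined bound on the load of each prefix of most loaded machines, in the more general restricted assignment model. Our comparison with their proof is based on that summary. We treat only unit jobs, and our fairness proof needs no bound on machine loads.

More recently, Banerjee, Deo-Campo Vuong, and Kleinberg [2, 3] showed that water-filling is minimax optimal with respect to majorization. Deo-Campo Vuong [5] proved the analogue for indivisible jobs. His argument also uses the row lengths of the greedy schedule (the conjugate of its load vector), in order to identify worst-case instances. We do not use a reduction to such instances.

## 2 Prefix Sums and Averaging

For a vector $y$, let $P_k(y)$ be the sum of its $k$ smallest coordinates. Equivalently, $P_k(y)$ is the minimum of $\sum_{x\in X}y_x$ over all sets $X$ of $k$ indices. In particular, increasing coordinates cannot decrease $P_k$.

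**Definition 2.1** *For vectors $y,z$ of the same dimension, write $y\prec^{\alpha}z$, and call $y$ $\alpha$-supermajorized by $z$, when $P_k(z)\le\alpha P_k(y)$ for all $k$.*

We need one classical fact about majorization [7], and we include its proof.

**Lemma 2.1** *Partition the indices of $y$ into blocks, and obtain $\bar y$ by replacing each coordinate with the mean of its block. Then $P_k(y)\le P_k(\bar y)$ for all $k$.*

**Proof:** Let $\pi$ permute each block uniformly at random, so that $\bar y_x=\mathbb E[y_{\pi(x)}]$. For any set $X$ of $k$ indices, $\pi(X)$ also has $k$ elements. Hence $\sum_{x\in X}\bar y_x=\mathbb E\big[\sum_{x\in\pi(X)}y_x\big]\ge P_k(y)$. ■

### 2.1 The One-Infinity Model

There are $m$ machines and $n\ge1$ jobs, and each job has a nonempty set of feasible machines. An *assignment* places every job on one of its feasible machines. The *load* of a machine is the number of jobs placed on it.

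An *allocation* $T$ is an assignment together with bandwidths $T_x\ge0$ whose total on each machine is at most 1. We also write $T$ for the vector of these bandwidths. Under *equal sharing*, each job on a machine of load $L$ receives $1/L$.

**Definition 2.2** *An allocation $S$ is globally $\alpha$-fair if $S\prec^\alpha T$ for every allocation $T$. An assignment is globally $\alpha$-balanced if, for every $r$, the sum of its $r$ largest loads is at most $\alpha$ times the corresponding sum in any other assignment.*

## 3 Fairness and Balance of the Greedy Algorithm

The greedy algorithm places each arriving job on a feasible machine of minimum current load, with arbitrary tie-breaking. Let $S$ be the resulting allocation under equal sharing, and put $\alpha=1+\log\min(m,n)$.

A *column* is the set of jobs that the greedy algorithm places on one machine. Job $x$ has *height* $h(x)=h$ if it is the $h$-th job to arrive in its column. *Row* $h$ is the set of jobs of height $h$. Let $H$ be the greatest height, and let $m_h$ be the size of row $h$. Then $m_h$ is also the number of machines with final greedy load at least $h$, so

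$$m_1\ge m_2\ge\dots\ge m_H\ge1 .$$

Heights, rows, and columns always refer to the greedy schedule.

### 3.1 Global fairness

Fix any allocation $T$, and let $u_h$ be the mean of $T_x$ over the jobs $x$ in row $h$.

**Lemma 3.1** $u_1+u_2+\dots+u_H\le\alpha$.

**Proof:** For each machine used by $T$, define its *level* to be the greatest height of a job that $T$ places on it. Let $d_h$ count the machines of level exactly $h$, and let $a_h$ count those of level greater than $h$. For $1\le h\le H$ we have two bounds.

- $d_h\le m_h$. Under $T$, each machine of level $h$ holds a job of row $h$, and different machines hold different jobs.
- $a_h\le m_h$. A machine of level greater than $h$ is feasible for a job of height greater than $h$. When that job arrived, all its feasible machines already had greedy load at least $h$, because the algorithm chose a least loaded one.

If $T$ places $x$ on a machine of level $h$, then $h(x)\le h$ and so $m_{h(x)}\ge m_h$. The bandwidths on that machine total at most 1. Grouping the jobs by their machine in $T$ therefore gives

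$$\sum_{h=1}^H u_h=\sum_x\frac{T_x}{m_{h(x)}}\le\sum_{h=1}^H\frac{d_h}{m_h}.$$

The term $h=H$ is at most 1. For $h<H$ we have $a_h\ge1$, since some machine has level $H$. By concavity, $z\le\log(1+z)$ for $0\le z\le1$. The two bounds now yield

$$\frac{d_h}{m_h}\le\log\Big(1+\frac{d_h}{m_h}\Big)\le\log\Big(1+\frac{d_h}{a_h}\Big)=\log\frac{a_{h-1}}{a_h}\qquad(1\le h<H).$$

These logarithms sum to $\log(a_0/a_{H-1})\le\log a_0$. Finally, $a_0$ is the number of machines used by $T$, which is at most $\min(m,n)$. ■

**Theorem 3.2** *In the 1-∞ model, the greedy allocation $S$ satisfies $S\prec^\alpha T$ for every allocation $T$, where $\alpha=1+\log\min(m,n)$. That is, $S$ is globally $\alpha$-fair.*

**Proof:** Obtain $U$ by averaging $T$ within each row, and obtain $V$ by averaging $U$ within each column. A column of $L$ jobs contains exactly one job from each of the rows $1,\dots,L$. For a job $x$ in such a column, Lemma 3.1 gives

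$$V_x=\frac{u_1+\dots+u_L}{L}\le\frac{\alpha}{L}=\alpha S_x .$$

By Lemma 2.1, used twice, every $k$ satisfies

$$P_k(T)\le P_k(U)\le P_k(V)\le\alpha P_k(S).\qquad ■$$

Since $\alpha\le1+\log m+\ln t$ for all $t\ge1$, this contains Theorem 3.8 of [6], including its constant. It also contains the $O(\log m)$-fairness bound of [4].

### 3.2 Global balance

In [6], balance is deduced from a machine-by-machine estimate, which relies on the maximum load bound of [1] and the offline optimum of [8]. We bypass that estimate, because under equal sharing fairness already implies balance.

**Theorem 3.3** *In the 1-∞ model, the greedy assignment is globally $\alpha$-balanced, where $\alpha=1+\log\min(m,n)$.*

**Proof:** Fix $1\le r\le m$, and let $T$ be any assignment with equal sharing. Let $K$ and $K'$ be the sums of the $r$ largest loads in $S$ and in $T$, respectively. In $S$, some $K$ jobs share $r$ machines, so $P_K(S)\le r$.

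We may assume $K'<K$. Then $K'<n$, so the $r$ most loaded machines of $T$ are all nonempty. Their jobs have the $K'$ smallest bandwidths in $T$, and hence $P_{K'}(T)=r$. The mean of the $k$ smallest coordinates of a vector is nondecreasing in $k$. Together with Theorem 3.2, this gives

$$\frac r{K'}=\frac{P_{K'}(T)}{K'}\le\frac{P_K(T)}K\le\frac{\alpha P_K(S)}K\le\frac{\alpha r}K .$$

Thus $K\le\alpha K'$. ■

### 3.3 Tightness

The standard halving adversary, which goes back to [1], shows that the constant is best possible when $m$ is a power of two.

**Theorem 3.4** *Suppose a deterministic online algorithm on $m$ machines, with equal sharing, is globally $\beta$-fair on every input, or is globally $\beta$-balanced on every input. Then $\beta\ge1+\lfloor\log m\rfloor$.*

**Proof:** Put $p=\lfloor\log m\rfloor$ and declare $2^p$ machines active. In each of $p$ rounds, pair up the active machines and release one job per pair, feasible on that pair only. The machine that receives the job stays active, and its partner drops out. At the end, release one job that is feasible only on the surviving machine. That machine now has load $p+1$, and its jobs receive bandwidth $1/(p+1)$.

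Offline, place the job of each pair on the partner that dropped out, and place the last job on the survivor. Every load is then at most 1, and every job receives bandwidth 1. Taking $k=1$ or $r=1$ in the definitions gives $\beta\ge p+1$. ■

## 4 A Remaining Question

The adversary in Theorem 3.4 reacts to the algorithm's choices. We do not know the best fairness factor for randomized algorithms against an oblivious adversary, when each prefix sum is measured in expectation.
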